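# A One-Induction Proof for Learning-Augmented BSTs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Chen showed that a Treap with priorities $-\lfloor\log_2\log_2 s(x)\rfloor+U(0,1)$ stores each item $x$ at expected depth $O(\log s(x))$, for every smooth score $s$. Their proof characterizes the ancestors of $x$, counts those in each priority tier by a harmonic sum, and adds up the tiers by a geometric series.

We replace these three steps with one induction on the recursive definition of the Treap. Its only calculation is the sum of the first $k$ squares, and the theorem follows by Jensen's inequality. The same induction bounds the depths of all items simultaneously, with an exponential tail.

## 1 Introduction

A learning-augmented binary search tree (BST) uses predictions to decide which items belong near the root. Treaps [AS89] suit this task because their shape is controlled by one priority per item. Lin, Luo, and Woodruff [LLW22] used predicted frequencies as priorities and obtained guarantees under assumptions on the input. Chen and Chen [CC22] removed those assumptions with the *Score-Respecting Treap*.

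In their setting, each item $x$ has a score $s(x)\ge 1$, and a low score means high importance. The score is *smooth* if the number of items of score at most $u$ is bounded by a polynomial in $u$. Their results on static optimality and working sets rest on the following theorem.

**Theorem 1.1 (Score-Respecting Treap, [CC22]).** *Let $s:[n]\to\mathbb R_{\ge1}$ be smooth, and let the $\delta_x$ be independent and uniform on $(0,1)$. In the Treap with priorities*

$$\mathrm{pri}_x:=-\lfloor\log_2\log_2 s(x)\rfloor+\delta_x,$$

*every item $x$ has expected depth $O(1+\log s(x))$.*

**Remark 1.2.** For $s(x)\ge2$ the bound is $O(\log s(x))$. The additive constant is implicit in [CC22], and it is necessary: two items with scores near $1$ cannot both be the root. We give items of score exactly $1$ priority $+\infty$ and break ties among them arbitrarily.

The proof in [CC22] is the simplest earlier one we know. Call $\lfloor\log_2\log_2 s(x)\rfloor$ the *tier* of $x$. That proof has four steps:

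1. Bound the size of each tier using smoothness.
2. Characterize the ancestors of $x$ as the items $y$ of maximum priority between $x$ and $y$.
3. For each tier, bound the probability that each member is an ancestor, and estimate the resulting harmonic sums on both sides of $x$.
4. Add the contributions of the tiers as a geometric series.

We keep the first step and replace the other three with a single induction (Lemma 3.2). It looks only at the root and its two subtrees. The idea is to weight the items so that a subtree containing no item of the current tier satisfies the inductive bound for *zero* items of that tier. The recurrence is then the one for an ordinary random BST, and no sum over tiers arises. We assume no earlier depth bound, even for ordinary Treaps.

**Simultaneous Depth Bounds.** The quantity we bound is a weighted sum of $(3/2)^{\mathrm{depth}(x)}$ over all items. Jensen's inequality turns this into Theorem 1.1. Markov's inequality turns it into the following statement.

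**Theorem 1.3 (All Items at Once).** *In the setting of Theorem 1.1, let $0<\varepsilon<1$. With probability at least $1-\varepsilon$, all items $x$ simultaneously satisfy*

$$\mathrm{depth}(x)\le O(1+\log s(x))+\log_{3/2}(1/\varepsilon).$$

**Outline.** Section 1.1 discusses earlier work and the ideas we borrow. Section 2 defines Treaps. Section 3 proves Theorem 1.1, and Section 4 proves Theorem 1.3.

### 1.1 Related Works

**Learning-Augmented Search Structures.** The priority rule, the notion of smoothness, and the bound on tier sizes come from [CC22]. An expanded version [CCCLPS23, Section 4.1] keeps the four-step proof. That version and the conference paper [CCSC25] state the theorem for weights $w_x$ of bounded total. This is the case $s(x)=1/w_x$, which is smooth because at most $u\sum_x w_x$ items have weight at least $1/u$.

Zeynali, Kamali, and Hajiesmaili [ZKH24] use similar tiers in a skip list, and they also add up costs tier by tier. Groups of doubly exponential size appear earlier in Iacono's working-set structure [Iac01]. Seidel and Aragon [SA96] obtain weighted depth bounds for Treaps with a different priority distribution.

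**Random Binary Search Trees.** Bounding an exponential moment by induction and then applying Jensen's inequality is a classical method. The closest precedent for our argument is the textbook analysis of the height of a random BST [CLRS09, Section 12.4], due to Aslam [Asl01].

The sum of $z^{\mathrm{depth}}$ over the external nodes of a tree is known as its level polynomial [Jab01; CKMR05]. For a random BST on $k$ keys, its mean at $z=3/2$ is $(k+1)(k+2)/2$. This motivates our base $3/2$ and our quadratic bound, although we do not use the formula. Choosing item weights purely for the analysis is familiar from Splay trees [ST85]. Our contribution is the weighting that carries one induction across all tiers.

## 2 Preliminaries

The items are $[n]=\{1,\dots,n\}$. An *interval* is a possibly empty set of consecutive items. The root of a tree has depth $0$.

**Definition 2.1 (Treap, [AS89]).** Fix distinct priorities. The Treap $T_I$ on an interval $I$ is empty if $I$ is empty. Otherwise, its root is the item $y\in I$ of highest priority, and its subtrees are the Treaps on $\{x\in I:x<y\}$ and $\{x\in I:x>y\}$.

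We write $\mathrm{depth}_I(x)$ for the depth of $x$ in $T_I$, and omit the subscript when $I=[n]$. The following standard fact lets us recurse after choosing the root.

**Observation 1.** *Let $\mathrm{pri}_x=-t_x+\delta_x$ on a nonempty interval $I$, with fixed integer tiers $t_x$ and independent $\delta_x\sim U(0,1)$. The root of $T_I$ is uniform among the items of least tier. Conditioned on the root, each subtree has the unconditioned distribution of the Treap on its interval.*

*Proof.* The tree depends only on the order of the priorities. This order lists the tiers in increasing order, shuffling each uniformly and independently. Revealing the first item leaves the remaining items shuffled in the same way. $\square$

## 3 Score-Respecting Treaps

This section proves Theorem 1.1. We begin by naming the constants in its hypothesis.

**Definition 3.1 (Smooth Score).** A score $s$ is smooth, with constants $A,a\ge1$, if for every $u\ge1$ at most $Au^a$ items have score at most $u$.

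All hidden constants depend only on $A$ and $a$.

**Theorem 1.1 (restated).** *For a smooth score $s$ and priorities $-\lfloor\log_2\log_2 s(x)\rfloor+\delta_x$, every item $x$ satisfies $\mathbb E[\mathrm{depth}(x)]=O(1+\log s(x))$.*

Fix an integer $b>2a+\log_2A$. An item with $s(x)\ge2$ has tier $t_x:=\lfloor\log_2\log_2 s(x)\rfloor\ge0$. Define its *capacity* to be the integer

$$c(x):=2^{\,b\cdot2^{t_x}}\le s(x)^b .$$

Capacities have two properties.

* **(P1)** *If $c<c'$ are capacities, then $c'\ge c^2$.* Raising the tier by one squares the capacity.
* **(P2)** *Fewer than $c$ items have capacity $c$.* Write $c=r^b$, where $r\ge2$. These items have score below $r^2$, so there are at most $Ar^{2a}<r^b$ of them.

For an interval $I$ whose scores are all at least $2$, let

$$\Phi(I):=\mathbb E\left[\sum_{x\in I}\frac{(3/2)^{\mathrm{depth}_I(x)}}{c(x)^4}\right].$$

In particular, $\Phi(\emptyset)=0$.

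**Lemma 3.2.** *Suppose that the least capacity in $I$ is $c$, and that exactly $k\ge1$ items of $I$ have it. Then*

$$\Phi(I)\le\frac{(k+1)^2}{c^4}\le\frac1{c^2}.\tag{1}$$

*Proof.* The second inequality is (P2). We prove the first by induction on $|I|$.

Let $L_j$ and $R_j$ be the parts of $I$ to the left and right of its $j$-th item of capacity $c$, counted from the left. We claim that

$$\Phi(L_j)\le j^2/c^4 .$$

For $j\ge2$, this is the induction hypothesis, since $L_j$ has $j-1$ items of capacity $c$. For $j=1$, either $L_1$ is empty, or its least capacity is at least $c^2$ by (P1). In the latter case, the induction hypothesis and the last bound in (1) give $\Phi(L_1)\le1/c^4$. This proves the claim, and symmetrically $\Phi(R_j)\le(k+1-j)^2/c^4$.

The root contributes $1/c^4$ to $\Phi(I)$. Every other item is one level deeper in $T_I$ than in its subtree. By Observation 1,

$$
\begin{aligned}
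c^4\,\Phi(I)
&=1+\frac32\cdot\frac1k\sum_{j=1}^k c^4\bigl(\Phi(L_j)+\Phi(R_j)\bigr)\\
&\le1+\frac3k\sum_{j=1}^k j^2
\;=\;1+(k+1)\left(k+\tfrac12\right)
\;\le\;(k+1)^2,
\end{aligned}
$$

where the last step uses $k\ge1$. $\square$

*Proof of Theorem 1.1.* Let $I$ be an interval whose scores are all at least $2$, and let $x\in I$. Lemma 3.2 gives $\Phi(I)\le1$, so by Jensen's inequality

$$(3/2)^{\mathbb E[\mathrm{depth}_I(x)]}\le\mathbb E\left[(3/2)^{\mathrm{depth}_I(x)}\right]\le c(x)^4\,\Phi(I)\le s(x)^{4b}.$$

Hence $\mathbb E[\mathrm{depth}_I(x)]\le4b\log_{3/2}s(x)$. If all scores are at least $2$, take $I=[n]$ and we are done.

In general, some $h\le A2^a$ items have score below $2$. They outrank all other items, so they form the top of the tree and have depth less than $h$. The subtrees hanging from them are the Treaps $T_I$ on the maximal intervals $I$ that avoid them. These intervals do not depend on the random choices, and

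$$\mathrm{depth}(x)\le h+\mathrm{depth}_I(x)\qquad\text{for }x\in I.\tag{2}$$

Thus every item satisfies $\mathbb E[\mathrm{depth}(x)]\le h+4b\log_{3/2}s(x)$. $\square$

## 4 Simultaneous Depth Bounds

The proof above used only one term of $\Phi(I)$. Keeping all the terms gives Theorem 1.3.

**Theorem 4.1 (Explicit Version of Theorem 1.3).** *Let $b$ and $h$ be as in Section 3, and put $K:=(2h+1)(3/2)^h$. For $0<\varepsilon<1$, with probability at least $1-\varepsilon$,*

$$\mathrm{depth}(x)\le4b\log_{3/2}s(x)+\log_{3/2}(K/\varepsilon)\qquad\text{for all }x\in[n].$$

*Proof.* Let

$$Z:=\sum_{x\in[n]}\frac{(3/2)^{\mathrm{depth}(x)}}{s(x)^{4b}}.$$

Each of the $h$ items of score below $2$ contributes at most $(3/2)^h$. The other items form at most $h+1$ maximal intervals. By (2), Lemma 3.2, and $c(x)\le s(x)^b$, each interval contributes at most $(3/2)^h$ in expectation. Therefore $\mathbb E[Z]\le K$.

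By Markov's inequality, $Z\le K/\varepsilon$ with probability at least $1-\varepsilon$. On this event every term of $Z$ is at most $K/\varepsilon$, and taking logarithms finishes the proof. $\square$

## 5 Conclusion

The depth bound for score-respecting Treaps follows from the single inductive inequality (1). That inequality also explains the double logarithm in the priority rule. Passing to the next tier squares the capacity, which turns the bound $1/c^2$ for a whole subtree into $1/c^4$. This is exactly the value of $(k+1)^2/c^4$ at $k=0$.

We have not optimized constants, and counting ancestors gives a smaller one for the expected depth. We also use fully independent offsets, as in [CC22]. We do not address the hashed offsets of limited independence considered in [CCCLPS23].
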